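\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\LID}{\mathrm{LID}}
\newcommand{\hLID}{\widehat{\mathrm{LID}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Local Intrinsic Dimensionality Estimates Grow Quadratically\\ with Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local intrinsic dimensionality (LID) is a common statistic for detecting adversarial samples. Weerasinghe et al.\ (2021) bounded the LID of a perturbed point in order to explain its success. Their bounds contain the unknown distance distribution of that point, so they do not determine whether LID grows, or by how much. We determine the growth. Assume only that LID exists at almost every benign point. Let a typical point of LID $m$ be moved by $\delta$ neighborhood radii, at angle $\phi$ to the data. Then its LID estimate is asymptotically between $m+(m+2)\delta^2\sin^2\phi$ and this value plus $4/(m+4)$, simultaneously for all perturbations with bounded $\delta$ outside a negligible set. We also prove a bound with no distributional assumption. For every finite data set, all but an exponentially small fraction of directions multiply the estimate by at least $1+\delta^2$, up to error terms that vanish in high dimension. These terms do not depend on the number of data points, and each is optimal up to a constant factor.
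\end{abstract}

\section{Introduction}\label{sec:intro}
A small, deliberate change to a data point can alter a prediction or corrupt a training run. One line of defense is to recognize such points before they are used. A popular test statistic for this purpose is local intrinsic dimensionality (LID) \citep{houle}, which measures how quickly the number of neighbors of a point grows with distance. In experiments, adversarial points tend to receive larger LID estimates than benign ones \citep{ma}.

Weerasinghe, Alpcan, Erfani, Leckie and Rubinstein \citep{source} set out to explain this observation. They consider a benign point $\ba$, its perturbed version $\bb$ and a reference point $\bc$, with $\|\ba-\bc\|=x$, $\|\bb-\ba\|=\delta x$ and $\|\bb-\bc\|=y>\delta x$. Under smoothness and continuity conditions at $\bb$, their main theorem states that for small $\eta>0$ and large samples
\begin{equation}\label{eq:source}
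\frac{\ln\big(F_\bb(y)/F_\bb(\delta x)\big)}{\ln(\frac{y}{\delta x}+\eta)}\le \LID(\bb)\le
\frac{\ln\big(F_\bb(y)/F_\bb(\delta x)\big)}{\ln(\frac{y}{\delta x}-\eta)},
\end{equation}
where $F_\bb$ is the distribution function of distances from $\bb$. The function $F_\bb$ is unknown and changes with the perturbation, so \eqref{eq:source} does not say how either side depends on $\delta$. Nor does it cover the $k$-nearest-neighbor estimate $\hLID(\bb)$, which is what a detector computes.

This paper makes three contributions. First, we evaluate the quotient in \eqref{eq:source} and find the exact limit of the estimate (Theorem~\ref{thm:main}). We assume nothing about $\bb$, and we use no smoothness or manifold hypothesis. Let $m=\LID(\ba)$, let $x$ be the $k$-neighborhood radius, and let $\phi$ be the angle between $\bb-\ba$ and a subspace determined by the data distribution. We obtain
\[
m+(m+2)\delta^2\sin^2\phi-o(1)\ \le\ \hLID(\bb)\ \le\ m+(m+2)\delta^2\sin^2\phi+\frac{4}{m+4}+o(1).
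\]
These bounds are uniform in $\bb$ outside a negligible set, so the attacker may inspect the sample before choosing $\bb$.

Second, we remove the distributional model and the large-sample limit altogether (Theorem~\ref{thm:finite}). For every finite data set, every $\delta>0$, and all but a fraction $7e^{-t}$ of the directions in any $d$-dimensional subspace, where $1\le t\le d$,
\[
\frac1{\hLID(\bb)}\le\frac{1}{(1+\delta^2)\,\hLID(\ba)}+C\frac{\delta}{1+\delta^2}\sqrt{\frac{t+\ln k}{d}}+C\frac td .
\]
The constant $C$ is absolute, and the number of data points does not appear. Third, we show by examples that each of these three terms is sharp.

\section{Literature Review}\label{sec:lit}
\subsection{Theory of Local Intrinsic Dimensionality}
Houle \citep{houle} developed LID as the index of the lower tail of a distance distribution. Its maximum likelihood estimator \citep{levina,amsaleg15} is a form of the Hill estimator \citep{hill}. Penrose and Yukich \citep{penrose} proved limit theorems for its average over a sample from a manifold, and Ong et al.\ \citep{ong} recently proved consistency for a related estimator. In these results the query points come from the data distribution. For a query off a flat manifold, Tempczyk et al.\ \citep{tempczyk} computed an idealized, Gaussian-smoothed dimension estimate and found a term quadratic in the distance to the manifold. This is the nearest precedent we know for a quadratic law. It assumes flatness and does not treat nearest-neighbor estimates.

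Our proofs borrow several ideas. The passage from the existence of LID to local flatness, and hence to integer values of LID, is a theorem of Preiss \citep{preiss}. The exceptional set in Theorem~\ref{thm:main} is built as in Cartan's classical lemma on logarithmic potentials. The concavity used in Lemma~\ref{lem:gap} is the semiconcavity of the squared distance to a measure, due to Chazal, Cohen-Steiner and M\'erigot \citep{chazal}. Deriving tail bounds from concavity properties of the measure of level sets is a known technique; see Paouris and Valettas \citep{paouris}.

\subsection{Applications of LID to Adversarial Machine Learning}
Ma et al.\ \citep{ma} introduced LID-based detection and argued informally that it works because adversarial points leave the data manifold. Athalye et al.\ \citep{athalye} showed that suitable attacks evade the detector. Amsaleg et al.\ \citep{amsaleg21} and Furon \citep{furon} studied the converse question of how a high LID makes neighbor ranks easy to change. Pestov \citep{pestov} used concentration of measure to show that typical queries have many nearly equidistant neighbors, under conditions on the workload.

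The closest work is that of Weerasinghe et al.\ \citep{source}, whose three-point setup we adopt. We know of no later strengthening of \eqref{eq:source}. Our bounds differ from it in that they involve only the benign data and the perturbation, and in that they apply to the estimator itself.

\section{Theoretical Overview of LID}\label{sec:background}
Benign data follow a Borel probability measure $\mu$ on $\R^D$. Distances are Euclidean, $B(\bz,r)$ is the closed ball, and $F_\bz(r)=\mu(B(\bz,r))$. We write $s_+=\max\{s,0\}$ and $\ln_+s=(\ln s)_+$.

\begin{definition}[Local Intrinsic Dimensionality]\label{def:lid}
We say that $\LID(\ba)$ exists and equals $m\in(0,\infty)$ if $F_\ba(r)>0$ for all $r>0$ and
\begin{equation}\label{eq:rv}
\lim_{r\to0}F_\ba(sr)/F_\ba(r)=s^m\qquad\text{for every }s>0 .
\end{equation}
\end{definition}
The definition in \citep{houle,source} requires $F_\ba$ to be continuously differentiable, with $\mathrm{ID}_{F_\ba}(r)=rF_\ba'(r)/F_\ba(r)\to m$. This implies \eqref{eq:rv}, because $\ln(F_\ba(sr)/F_\ba(r))=\int_r^{sr}\mathrm{ID}_{F_\ba}(w)\,dw/w$.

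A \emph{tangent measure} of $\mu$ at $\ba$ is a nonzero Radon measure that is a vague limit of measures $c_j\mu(\ba+r_j\,\cdot\,)$ with $c_j>0$ and $r_j\to0$. A measure is \emph{flat} if it is a positive multiple of Lebesgue measure on a linear subspace.

\begin{theorem}[Preiss {\citep[Theorem 4.11]{preiss}}; see also {\citep[Theorem 5.13]{mattila}}]\label{thm:preiss}
Let $\mu$ be a finite Borel measure on $\R^D$. Suppose that at $\mu$-almost every $\ba$, the ratio $\mu(B(\ba,sr))/\mu(B(\ba,r))$ has a positive finite limit as $r\to0$ for every $s>0$. Then at $\mu$-almost every point all tangent measures of $\mu$ are flat.
\end{theorem}

\begin{definition}[Estimation of LID \citep{amsaleg15}]
Let $\bc_1,\dots,\bc_n\in\R^D$ be data points, with repetitions allowed, and let $2\le k\le n$. Let $r_1(\bb)\le\dots\le r_n(\bb)$ be their distances from $\bb$. When $r_k(\bb)>0$, we set $\hLID(\bb)=1/H(\bb)\in[0,\infty]$, where
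\begin{equation}\label{eq:H}
H(\bb)=\frac1k\sum_{i=1}^k\ln\frac{r_k(\bb)}{r_i(\bb)}
=\frac1k\sum_{j=1}^n\ln_+\frac{r_k(\bb)}{\|\bb-\bc_j\|}
=\int_0^{r_k(\bb)}\frac{\#\{j:\bc_j\in B(\bb,s)\}}{k}\,\frac{ds}{s}.
\end{equation}
\end{definition}

\section{Adversarial Perturbations and LID}\label{sec:model}
The limit $\LID(\bb)$ cannot by itself measure the size of a perturbation. If $\mu$ has a positive continuous density on a closed smooth $m$-dimensional manifold, then $\LID(\bb)$ equals $m$ on the manifold and is undefined off it. Any signal must appear at the scale of the neighborhood. We therefore study the quotient in \eqref{eq:source} and the estimate $\hLID(\bb)$.

\begin{table}[h]
\centering
\caption{Notation.}
\begin{tabular}{l|p{10.5cm}}
\hline
$\ba$, $\bb$ & A benign point and its perturbed version.\\
$x$ & The reference distance from $\ba$; for estimates, the $k$-neighborhood radius.\\
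$\delta$ & The relative size $\|\bb-\ba\|/x$ of the perturbation.\\
$y$, $\theta$ & For a reference point $\bc$, the distance $\|\bb-\bc\|$ and the angle between $\bb-\ba$ and $\bc-\ba$.\\
$V_x$, $\phi$ & The subspace in Theorem~\ref{thm:main} and its angle with $\bb-\ba$.\\
$\tau$ & The squared normal displacement $\delta^2\sin^2\phi$.\\
$H$ & The reciprocal of $\hLID$.\\
\hline
\end{tabular}
\end{table}

\subsection{Problem Setup and Notation}
An attacker moves $\ba$ to a point $\bb$ with $\|\bb-\ba\|=\delta x$. Both points are evaluated against the same data $\bc_1,\dots,\bc_n$, which do not include $\ba$. Our first lemma treats the easy case in which the perturbation is nearly orthogonal to every data point.

\begin{lemma}\label{lem:orth}
Let $x=r_k(\ba)$, $s_i=r_i(\ba)^2/x^2$ and $H_\delta=\frac1{2k}\sum_{i\le k}\ln\frac{\delta^2+1}{\delta^2+s_i}$. Then
\[
\frac{1}{1+\delta^2}\cdot\frac1{2k}\sum_{i\le k}(1-s_i)\le H_\delta\le\frac{H(\ba)}{1+\delta^2}.
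\]
If $|\cos\theta|\le\alpha<1$ for every data point, then $|H(\bb)-H_\delta|\le\frac12\ln\frac{1+\alpha}{1-\alpha}$.
\end{lemma}
\begin{proof}
Let $\kappa=1/(1+\delta^2)$. The first claim follows from $\frac{\delta^2+s}{\delta^2+1}=1-\kappa+\kappa s$ and
\begin{equation}\label{eq:amgm}
s^\kappa\le 1-\kappa+\kappa s\le e^{-\kappa(1-s)}.
\end{equation}
If $\|\bc-\ba\|=\rho$, then $\|\bb-\bc\|^2=\delta^2x^2+\rho^2-2\delta x\rho\cos\theta$ lies between $1-\alpha$ and $1+\alpha$ times $\delta^2x^2+\rho^2$. Sorting preserves these inequalities, so $r_i(\bb)^2$ lies between $1-\alpha$ and $1+\alpha$ times $x^2(\delta^2+s_i)$. This gives the second claim.
\end{proof}

The next lemma describes the function that will be the limit of the estimate.

\begin{lemma}\label{lem:Lambda}
For $m>0$ and $\tau\ge0$ let $\Lambda_m(\tau)=\big(\int_0^1\frac{w^{m+1}}{w^2+\tau}\,dw\big)^{-1}$. Then $\Lambda_m$ is strictly increasing, $\Lambda_m(0)=m$, and
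\[
m+(m+2)\tau\le\Lambda_m(\tau)\le m+(m+2)\tau+\frac4{m+4}.
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. Let $W_p$ have density $pw^{p-1}$ on $(0,1)$, so that $\E W_p^2=p/(p+2)$. The function $s/(s+\tau)$ is concave in $s$, and $1/(s+\tau)$ is convex. Jensen's inequality gives
\[
\frac1{\Lambda_m(\tau)}=\frac1m\,\E\frac{W_m^2}{W_m^2+\tau}\le\frac1{m+(m+2)\tau}
\]
and
\[
\frac1{\Lambda_m(\tau)}=\frac1{m+2}\,\E\frac1{W_{m+2}^2+\tau}\ge\frac1{\frac{(m+2)^2}{m+4}+(m+2)\tau}.
\]
Finally, $(m+2)^2/(m+4)=m+4/(m+4)$.
\end{proof}

\section{Theoretical Bounds on LID}\label{sec:bounds}
We now determine the effect of a perturbation in an arbitrary direction. In parts (ii) and (iii) below, the data $\bc_1,\dots,\bc_n$ are drawn independently from $\mu$, and $x$ is the distance of expected rank $k$:
\begin{equation}\label{eq:x}
x=\inf\{r:F_\ba(r)\ge k/n\}.
\end{equation}

\begin{theorem}\label{thm:main}
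Suppose that LID exists at $\mu$-almost every point of an open set $\Omega\subseteq\R^D$. Then for $\mu$-almost every $\ba\in\Omega$, the value $m=\LID(\ba)$ is an integer, and there are $m$-dimensional subspaces $(V_x)_{x>0}$ with the following properties. Given $\bb$ and $x$, let $\delta=\|\bb-\ba\|/x$, let $\phi$ be the angle between $\bb-\ba$ and $V_x$, and let $\tau=\delta^2\sin^2\phi$ (with $\tau=0$ if $\bb=\ba$). Fix any $K>1$ and $\eta>0$.
\begin{enumerate}
\item[(i)] Write $\lambda=y/(\delta x)$. For all sufficiently small $x$, and all $\bb$ and $y$ with $1/K\le\delta\le K$, $1+1/K\le\lambda\le K$ and $\cos\phi\ge1/K$,
\begin{equation}\label{eq:quot}
\left|\frac{\ln\big(F_\bb(y)/F_\bb(\delta x)\big)}{\ln\frac{y}{\delta x}}-m\,\frac{\ln\big(1+(\lambda^2-1)/\cos^2\phi\big)}{\ln\lambda^2}\right|\le\eta .
\end{equation}
\item[(ii)] Let $n\to\infty$ with $k\to\infty$ and $k/n\to0$. With probability tending to one, there is a finite union $E$ of balls, each containing a data point and with radii summing to at most $\eta x$, such that every $\bb\notin E$ with $\delta\le K$ satisfies $|\hLID(\bb)-\Lambda_m(\tau)|\le\eta$. In particular,
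\begin{equation}\label{eq:main}
m+(m+2)\delta^2\sin^2\phi-\eta\le\hLID(\bb)\le m+(m+2)\delta^2\sin^2\phi+\frac4{m+4}+\eta .
\end{equation}
The upper bound $\hLID(\bb)\le\Lambda_m(\tau)+\eta$ holds for all $\bb$ with $\delta\le K$, including those in $E$.
\item[(iii)] Let $k$ be fixed, let $n\to\infty$, and let $\bb=\bb_n$ be nonrandom with $\delta\le K$ and $\tau\to\tau_0$. Then $H(\bb)$ converges in distribution to
\[
\frac1{2k}\sum_{i=1}^k\ln\frac{\tau_0+(\Gamma_k/k)^{2/m}}{\tau_0+(\Gamma_i/k)^{2/m}},
\]
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:preiss} to the restriction of $\mu$ to $\Omega$. It then suffices to treat a point $\ba\in\Omega$ at which \eqref{eq:rv} holds and all tangent measures are flat.

\medskip\noindent\textbf{Step 1: the mass of balls near $\ba$.}
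Let $\mu_x=\mu(\ba+x\,\cdot\,)/F_\ba(x)$. By \eqref{eq:rv}, $\mu_x(B(0,s))\to s^m$ as $x\to0$. Hence every sequence $x_j\to0$ has a subsequence along which $\mu_{x_j}$ converges vaguely to some $\nu$. Since $\nu(B(0,1))\ge1$, the limit is a tangent measure, and so it is flat. A flat measure gives no mass to spheres about the origin, so $\nu(B(0,s))=s^m$ for all $s>0$. Thus $m$ is an integer and $\nu$ is a multiple of Lebesgue measure on an $m$-dimensional subspace $V$. By Pythagoras' theorem,
\[
\nu(B(\bz,s))=f_V(\bz,s):=\big(s^2-\dist(\bz,V)^2\big)_+^{m/2}.
\]
Since $m\ge1$, all spheres are $\nu$-null. The mass of each fixed ball therefore converges along the subsequence.

For a measure $\nu'$ and $L\ge1$ define
\[
\Delta_L(\nu',V)=\sup_{\|\bz\|\le L,\ 0\le s\le L}\big|\nu'(B(\bz,s))-f_V(\bz,s)\big| .
\]
We use the following observation twice:
\begin{equation}\label{eq:net}
\nu_j(B(\bz,s))-f_{V_j}(\bz,s)\to0\ \text{ for each }(\bz,s)\quad\Longrightarrow\quad \Delta_L(\nu_j,V_j)\to0\ \text{ for each }L.
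\end{equation}
To see this, fix $h>0$. Each ball in the supremum lies between $B(\bz',s'-2h)$ and $B(\bz',s'+2h)$, where $(\bz',s')$ belongs to a finite $h$-net and a ball of negative radius is empty. The functions $f_V$ are equicontinuous on bounded sets and vanish at $s=0$. Letting $j\to\infty$ and then $h\to0$ proves \eqref{eq:net}. The same argument applies to convergence in probability.

Choose $V_x$ to minimize $\sum_{L=1}^\infty2^{-L}\min\{1,\Delta_L(\mu_x,V)\}$, which is a continuous function on the compact set of $m$-dimensional subspaces. By \eqref{eq:net}, every sequence $x_j\to0$ has a subsequence along which this minimum tends to zero. Therefore
\begin{equation}\label{eq:flat}
\Delta_L(\mu_x,V_x)\to0\quad\text{as }x\to0,\text{ for every }L .
\end{equation}
For $\bz=(\bb-\ba)/x$ we have $\|\bz\|=\delta$ and $\dist(\bz,V_x)^2=\tau$. So \eqref{eq:flat} says that, uniformly for bounded $\delta$ and $s$,
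\begin{equation}\label{eq:Fb}
F_\bb(sx)/F_\ba(x)=(s^2-\tau)_+^{m/2}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: part (i).}
Take $s=\delta$ and $s=\lambda\delta$ in \eqref{eq:Fb}. The main terms are $(\delta^2\cos^2\phi)^{m/2}$ and $(\delta^2(\lambda^2-\sin^2\phi))^{m/2}$, and both are at least $K^{-2m}$. Their ratio is $(1+(\lambda^2-1)/\cos^2\phi)^{m/2}$. Taking logarithms and dividing by $\ln\lambda\ge\ln(1+1/K)$ gives \eqref{eq:quot}.

\medskip\noindent\textbf{Step 3: part (ii).}
By \eqref{eq:rv}, $\mu$ has no atom at $\ba$. So when $k/n\to0$, the radius \eqref{eq:x} is positive and tends to zero. For every $s<1$ we have $F_\ba(sx)<k/n\le F_\ba(x)$, and \eqref{eq:rv} gives
\begin{equation}\label{eq:rank}
nF_\ba(x)/k\to1 .
\end{equation}
Let $\nu_n$ place mass $1/k$ at each point $(\bc_j-\ba)/x$. For a fixed ball $B$, the mean of $\nu_n(B)$ is $(nF_\ba(x)/k)\,\mu_x(B)$, which is bounded. Its variance is at most $1/k$ times its mean. Chebyshev's inequality, together with \eqref{eq:net}, \eqref{eq:flat} and \eqref{eq:rank}, shows that $\Delta_{K+2}(\nu_n,V_x)\to0$ in probability.

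Fix $\gamma\in(0,1/2)$ and then a small $\varepsilon\in(0,1)$. We work on the event $\Delta_{K+2}(\nu_n,V_x)\le\varepsilon$. Let $\bz=(\bb-\ba)/x$ have norm at most $K$, and write $f(s)=(s^2-\tau)_+^{m/2}$ and $R=r_k(\bb)/x$. The number $R$ is the least $s$ with $\nu_n(B(\bz,s))\ge1$. Since $f(K+2)\ge2$, we have $R\le K+2$, and continuity of $f$ gives $|f(R)-1|\le\varepsilon$. So $R\to\sqrt{1+\tau}$ as $\varepsilon\to0$, uniformly in $\bz$. If $\varepsilon$ is small enough in terms of $\gamma$, $K$ and $m$, it follows that $R>\gamma$ and
\begin{equation}\label{eq:bulk}
\left|\int_\gamma^R\nu_n(B(\bz,s))\frac{ds}s-\int_\gamma^{\sqrt{1+\tau}}f(s)\frac{ds}s\right|\le\gamma .
\end{equation}
By \eqref{eq:H} and the substitution $w^2=s^2-\tau$,
\[
H(\bb)=\int_0^R\nu_n(B(\bz,s))\frac{ds}s,\qquad
\frac1{\Lambda_m(\tau)}=\int_0^{\sqrt{1+\tau}}f(s)\frac{ds}s .
\]
Also $\int_0^\gamma f(s)\,ds/s\le\gamma^m/m\le\gamma$. Hence $H(\bb)\ge1/\Lambda_m(\tau)-2\gamma$ for every $\bz$ with $\|\bz\|\le K$.

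Call such a $\bz$ \emph{bad} if $\nu_n(B(\bz,s))>\sqrt s$ for some $s\in(0,\gamma]$. If $\bz$ is not bad, the range $(0,\gamma]$ contributes at most $2\sqrt\gamma$ to $H(\bb)$. Then \eqref{eq:bulk} gives $H(\bb)\le1/\Lambda_m(\tau)+\gamma+2\sqrt\gamma$.

By the Vitali covering lemma, the bad points are covered by balls $B(\bz_i,5s_i)$, where the $B(\bz_i,s_i)\subseteq B(0,K+1)$ are disjoint, $s_i\le\gamma$, and $\nu_n(B(\bz_i,s_i))>\sqrt{s_i}$. Each of the disjoint balls contains a rescaled data point, so there are finitely many. Moreover,
\[
\sum_i5s_i\le5\sqrt\gamma\sum_i\nu_n(B(\bz_i,s_i))\le5\sqrt\gamma\,\big((K+1)^m+1\big).
\]
Let $E=\bigcup_iB(\ba+x\bz_i,5s_ix)$. Since $m\le\Lambda_m(\tau)\le\Lambda_m(K^2)$, we may take reciprocals in the two bounds on $H(\bb)$. Choosing $\gamma$ small in terms of $\eta$, $K$ and $m$ proves (ii), and Lemma~\ref{lem:Lambda} gives \eqref{eq:main}.

\medskip\noindent\textbf{Step 4: part (iii).}
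The proof of \eqref{eq:rank} also applies to fixed $k$. With \eqref{eq:Fb} it gives $nF_\bb(sx)\to k(s^2-\tau_0)_+^{m/2}$ for every $s\ge0$. The numbers of values $\|\bb-\bc_j\|/x$ in disjoint bounded intervals are multinomial, so they converge to the counts of a Poisson process with this mean function. The $i$-th point of that process is $\big(\tau_0+(\Gamma_i/k)^{2/m}\big)^{1/2}>0$. Thus $(r_i(\bb)/x)_{i\le k}$ converges in distribution to its first $k$ points, and (iii) follows by continuous mapping.
\end{proof}

Part (i) proves the positive association between the perturbation and the quotient that was proposed in \citep{source}, and it identifies when the association is present. Fix $\theta$ and $0<\phi<\pi/2$. The quantity $\lambda^2-1=\delta^{-1}(\delta^{-1}-2\cos\theta)$ decreases with $\delta$ as long as it is positive. The function $g(s)=\ln(1+(e^s-1)/\cos^2\phi)$ is strictly concave on $[0,\infty)$ with $g(0)=0$. So the limit $m\,g(\ln\lambda^2)/\ln\lambda^2$ in \eqref{eq:quot} increases strictly with $\delta$. For $\phi=0$ it equals $m$ for every $\delta$.

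The proof of \eqref{eq:source} takes $y$ within a range $(0,w)$ on which $\mathrm{ID}_{F_\bb}$ is almost constant, so that $F_\bb$ is almost a power function there. The profile in \eqref{eq:Fb} is a power function only when $\tau=0$. The growth therefore occurs in the case which that argument does not reach.

Parts (ii) and (iii) give the corresponding conclusions for the estimate. By (ii), the estimate at $\ba$ is at most $m+\eta$. A threshold slightly above $m$ thus accepts $\ba$ and rejects all $\bb\notin E$ with $\delta\le K$ and $\tau$ bounded away from zero. By (iii), the limiting estimate is stochastically increasing in $\tau_0$ even for $k=2$.

\subsection{Distribution-Free Bounds based on the Perturbation Directions}
We now consider an arbitrary finite data set. Theorem~\ref{thm:main} shows that directions along the data need not raise the estimate, so some directions must be excluded. We show that only an exponentially small fraction need be.

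Let $U\subseteq\R^D$ be a subspace of dimension $d\ge2$ in which the attacker moves. Let $\bu$ be uniform on its unit sphere and $\bv$ uniform in its unit ball. For a unit vector $\be\in\R^D$, the variables $\langle\bu,\be\rangle$ and $\langle\bv,\be\rangle$ are symmetric, and their even moments are at most those of a centered normal variable with variance $1/d$. Hence, for $s\ge0$,
\begin{equation}\label{eq:subg}
\Pr(\langle\bu,\be\rangle\ge s)\le e^{-ds^2/2},\qquad
\Pr(\langle\bv,\be\rangle\ge s)\le e^{-ds^2/2},\qquad
\E\, e^{d\langle\bu,\be\rangle^2/4}\le\sqrt2 .
\end{equation}
A union bound shows that, with probability at least $1-2e^{-t}$, Lemma~\ref{lem:orth} applies with $\alpha=\sqrt{2(t+\ln n)/d}$, provided that $\alpha<1$. This gives upper and lower bounds, but they become empty as $n\to\infty$. The difficulty is that $\bb$ may acquire new neighbors from among arbitrarily many data points. The next lemma shows that these new neighbors are nearly equidistant from $\bb$, wherever the data lie.

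\begin{lemma}\label{lem:gap}
Let $x>0$, $t\ge1$, $\sigma=\sqrt{t/d}$ and $\omega=6\sigma x+9\sigma^2$. Let $Z$ be a finite list of vectors of norm at least $x$, and put $q_\bz(\bv)=\|\bz\|^2-2\langle\bv,\bz\rangle$. Append $2k$ copies of the number $x^2-\omega$ to the list $(q_\bz(\bv))_{\bz\in Z}$, and sort the result as $w_1(\bv)\le w_2(\bv)\le\cdots$. Then with probability at least $1-2e^{-t}$,
\[
\frac1k\sum_{i=1}^k\big(w_k(\bv)-w_i(\bv)\big)\le32\,\omega .
\]
\end{lemma}
\begin{proof}
Let $A(\bv)=\frac1{2k}\sum_{i\le2k}w_i(\bv)$. This is the minimum, over all choices of $2k$ entries, of an affine function of $\bv$. So $A$ is concave, and $A\le x^2-\omega$. Let $T=\inf\{s:\Pr(A>s)\le e^{-t}\}$. Then
\[
T\le x^2-\omega,\qquad \Pr(A>T)\le e^{-t}\le\Pr(A\ge T).
\]
For $\bz\in Z$ define
\[
G_\bz=\min\{A,T\}-q_\bz,\qquad p_\bz(s)=\Pr(G_\bz>s).
\]
The function $G_\bz$ is concave, so $p_\bz$ is log-concave on $\R$ by the Brunn--Minkowski inequality. Since $A\le w_{2k}$, at most $2k$ of the $G_\bz$ are positive at any $\bv$. In particular,
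\begin{equation}\label{eq:count}
\sum_{\bz\in Z}p_\bz(0)\le2k .
\end{equation}

We next show that all the $p_\bz$ decay at a common rate. Fix $\bz$, and put $\rho=\|\bz\|$, $N=\rho^2-T$ and $I=dN^2/(8\rho^2)$. From $N\ge\rho^2-x^2+\omega$ and $\rho^2-x^2\ge(\rho-x)^2$ we get
\[
N-6\sigma\rho\ge(\rho-x-3\sigma)^2\ge0,\qquad
\frac{\rho^2}N\le1+\frac{x^2}{\omega}\le1+\frac{x}{6\sigma}.
\]
Consequently
\begin{equation}\label{eq:I}
I\ge4t,\qquad \frac{4N}{I}=\frac{32\sigma^2}{t}\cdot\frac{\rho^2}{N}\le\frac{4\omega}t .
\end{equation}
If $G_\bz>0$, then $2\langle\bv,\bz\rangle>N$. So $p_\bz(0)\le e^{-I}$ by \eqref{eq:subg}. If $A\ge T$ and $2\langle\bv,\bz\rangle>-N$, then $G_\bz>-2N$. So
\[
p_\bz(-2N)\ge e^{-t}-e^{-I}\ge e^{-2t}\ge e^{-I/2}.
\]
Log-concavity at the points $-2N$, $0$ and $s\ge0$, followed by \eqref{eq:I}, gives
\begin{equation}\label{eq:decay}
p_\bz(s)\le p_\bz(0)\Big(\frac{p_\bz(0)}{p_\bz(-2N)}\Big)^{s/(2N)}\le p_\bz(0)\,e^{-sI/(4N)}\le p_\bz(0)\,e^{-ts/(4\omega)} .
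\end{equation}

Integrating \eqref{eq:decay} over $s\ge4\omega$ and using \eqref{eq:count}, we obtain $\E\sum_\bz(G_\bz-4\omega)_+\le8k\omega e^{-t}$. By Markov's inequality, with probability at least $1-2e^{-t}$ we have both $\sum_\bz(G_\bz-4\omega)_+\le8k\omega$ and $A\le T$. On this event
\[
\sum_\bz(A-q_\bz)_+=\sum_\bz(G_\bz)_+\le8k\omega+2k\cdot4\omega=16k\omega .
\]
Let $\bar w=\frac1k\sum_{i\le k}w_i$. Then $2A\ge\bar w+w_k$, and no appended entry is smaller than $A$. Hence
\[
w_k-\bar w\le2(A-\bar w)\le\frac2k\sum_\bz(A-q_\bz)_+\le32\,\omega.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:finite}
Let $\ba\in\R^D$, let $\bc_1,\dots,\bc_n\in\R^D\setminus\{\ba\}$ be arbitrary, and let $2\le k\le n$ and $x=r_k(\ba)$. Let $\delta>0$ and $\bb=\ba+\delta x\bu$, where $\bu$ is uniform on the unit sphere of a subspace $U$ of dimension $d\ge2$. For every $1\le t\le d$, with probability at least $1-7e^{-t}$,
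\begin{equation}\label{eq:finite}
\frac1{\hLID(\bb)}\le\frac{1}{(1+\delta^2)\,\hLID(\ba)}+C\frac{\delta}{1+\delta^2}\sqrt{\frac{t+\ln k}{d}}+C\frac td ,
\end{equation}
where $C$ is an absolute constant. One may take $C=2100$.
\end{theorem}

\begin{proof}
Translate and rescale so that $\ba=0$ and $\delta x=1$. Then $\bb=\bu$. Put $x_j=\|\bc_j\|$, and number the data so that $x_1\le\dots\le x_n$. Thus $x_k=x$. Let $\sigma$ and $\omega$ be as in Lemma~\ref{lem:gap}, and note that $\sigma\le1$. Set
\[
\kappa=\frac1{1+\delta^2}=\frac{x^2}{1+x^2},\qquad
\chi=\frac\delta{1+\delta^2}=\frac x{1+x^2},\qquad
\alpha=\sqrt{\frac{2(t+\ln k)}d}.
\]
Write $y_j=\|\bu-\bc_j\|$, $\tilde y_j=\max\{y_j,\frac12\}$, $R=r_k(\bu)$ and $R'=\min\{R,\frac12\}$. Since $1\le2\tilde y_j$ and $x_j\le1+y_j\le3\tilde y_j$,
\begin{equation}\label{eq:13}
1+x_j^2\le13\,\tilde y_j^2 .
\end{equation}
Almost surely all $y_j$ are positive, and then $\ln_+(R/y_j)=\ln_+(R'/y_j)+\ln_+(R/\tilde y_j)$. By \eqref{eq:H}, we have $H(\bb)=H_1+H_2+H_3$ with
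\[
H_1=\frac1k\sum_{j\le n}\ln_+\frac{R'}{y_j},\qquad
H_2=\frac1k\sum_{j\le k}\ln_+\frac R{\tilde y_j},\qquad
H_3=\frac1k\sum_{j>k}\ln_+\frac R{\tilde y_j}.
\]
Each sum has at most $k$ nonzero terms. We bound the three sums in turn.

\medskip\noindent\textbf{Case 1: distances below $1/2$.}
For $s\ge0$, let $S_j(s)$ be the set of $\bu$ with $e^sy_j<R'$. We claim that
\begin{equation}\label{eq:dilate}
\Pr(S_j(s))\le e^{-(d-1)s/3}\Pr(S_j(0)).
\end{equation}
We may assume that $S_j(s)$ is nonempty. Let $\bc'$ be the projection of $\bc_j$ on $U$. Every $\bu\in S_j(s)$ has $\|\bu-\bc'\|\le y_j<1/2$. So $\bc'\ne0$, and $\bu$ lies in the open hemisphere centered at $\be=\bc'/\|\bc'\|$.

Parametrize this hemisphere by $\bu=\bp+\sqrt{1-\|\bp\|^2}\,\be$, where $\bp\in U\cap\be^\perp$. Surface measure has density $(1-\|\bp\|^2)^{-1/2}$, which increases with $\|\bp\|$. The parametrization is $\frac32$-Lipschitz on $\{\|\bp\|\le\frac12\}$.

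For $\bu\in S_j(s)$ we have $\|\bp\|\le\|\bu-\bc'\|\le y_j<e^{-s}/2$. Let $\bu^*$ be the point with parameter $e^{s/3}\bp$. The map $\bu\mapsto\bu^*$ is injective and multiplies surface measure by at least $e^{(d-1)s/3}$. It moves $\bu$ by at most $\frac32(e^{s/3}-1)y_j(\bu)$. The functions $R'$ and $y_j$ are $1$-Lipschitz, and $3(e^{s/3}-1)\le e^s-1$. Therefore
\[
R'(\bu^*)-y_j(\bu^*)\ge R'(\bu)-y_j(\bu)-3(e^{s/3}-1)y_j(\bu)\ge R'(\bu)-e^sy_j(\bu)>0 .
\]
So $\bu^*\in S_j(0)$, which proves \eqref{eq:dilate}.

We have $\sum_j\Pr(S_j(0))\le k$ and $(d-1)/3\ge d/6$. Integrating \eqref{eq:dilate} over $s\ge6t/d$ gives
\[
\E\sum_j\Big(\ln_+\frac{R'}{y_j}-\frac{6t}d\Big)_+\le\frac{6k}d\,e^{-t}.
\]
By Markov's inequality, outside an event of probability $e^{-t}$,
\begin{equation}\label{eq:H1}
H_1\le\frac{6t}d+\frac6d\le12\sigma^2 .
\end{equation}

\medskip\noindent\textbf{Case 2: the original neighbors.}
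Let $\zeta_j=|\langle\bu,\bc_j\rangle|/x_j$. We claim that
\begin{equation}\label{eq:core}
\frac12\ln\frac{1+x^2}{\tilde y_j^2}\le\kappa\ln\frac x{x_j}+2\chi\zeta_j+6\zeta_j^2 .
\end{equation}
By \eqref{eq:amgm}, $(1+x_j^2)/(1+x^2)\ge(x_j/x)^{2\kappa}$. If $\zeta_j>1/2$, then \eqref{eq:core} follows from this and \eqref{eq:13}, because $\frac12\ln13<\frac64$.

If $\zeta_j\le1/2$, let $\beta$ be the point of $[2\zeta_j,1/(2\zeta_j)]$ nearest to $x$, with $\beta=x$ when $\zeta_j=0$. We have $y_j^2\ge1+x_j^2-2x_j\zeta_j$ and $2x_j\le\beta+x_j^2/\beta$. The weighted arithmetic--geometric mean inequality then gives
\[
\frac{y_j^2}{1+x^2}\ge(1-\kappa)(1-\zeta_j\beta)+\kappa\frac{x_j^2}{x^2}\Big(1-\frac{\zeta_j}\beta\Big)
\ge\Big(\frac{x_j}x\Big)^{2\kappa}(1-\zeta_j\beta)^{1-\kappa}\Big(1-\frac{\zeta_j}\beta\Big)^{\kappa}.
\]
Both $\zeta_j\beta$ and $\zeta_j/\beta$ lie in $[0,\frac12]$, where $\ln(1-s)\ge-2s$. Also $\beta\le x+2\zeta_j$ and $1/\beta\le1/x+2\zeta_j$, so $(1-\kappa)\beta+\kappa/\beta\le2\chi+2\zeta_j$. The product of the last two factors is therefore at least $\exp(-4\chi\zeta_j-4\zeta_j^2)$. This proves \eqref{eq:core}.

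By \eqref{eq:subg} and Jensen's inequality, $\E\exp\big(\frac d{4k}\sum_{j\le k}\zeta_j^2\big)\le\sqrt2$. So outside an event of probability $\sqrt2e^{-t}$,
\[
\frac1k\sum_{j\le k}\zeta_j^2\le4\sigma^2,\qquad\text{and hence}\qquad\frac1k\sum_{j\le k}\zeta_j\le2\sigma .
\]
By \eqref{eq:subg} and a union bound over $j\le k$, outside a further event of probability $e^{-t}$,
\begin{equation}\label{eq:R}
R^2\le\max_{j\le k}y_j^2\le1+x^2+2\alpha x .
\end{equation}
In that case $\frac12\ln\frac{R^2}{1+x^2}\le\alpha\chi$. Adding this to \eqref{eq:core} bounds $\ln(R/\tilde y_j)$. For $j\le k$ the bound is nonnegative, so it also bounds $\ln_+(R/\tilde y_j)$. Averaging over $j\le k$ gives
\begin{equation}\label{eq:H2}
H_2\le\kappa H(\ba)+\alpha\chi+4\sigma\chi+24\sigma^2 .
\end{equation}

\medskip\noindent\textbf{Case 3: the new neighbors.}
Since $R\le x+1$, points with $x_j>x+2$ contribute nothing to $H_3$. Apply Lemma~\ref{lem:gap} to the list $Z$ of all $\bc_j$ with $j>k$ and $x_j\le x+2$.

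To pass from the ball to the sphere, write $\bv=\varrho\bu$, where $\varrho$ is independent of $\bu$ and $\Pr(\varrho\le s)=s^d$ on $[0,1]$. Then $\Pr(\varrho<1-\sigma^2)\le e^{-t}$. When $\varrho\ge1-\sigma^2$, every $\bz\in Z$ satisfies
\[
|q_\bz(\bu)-q_\bz(\bv)|\le2\sigma^2(x+2)\le\omega,
\]
and so $|w_i(\bu)-w_i(\bv)|\le\omega$ for all $i$. Hence, outside an event of probability $3e^{-t}$,
\begin{equation}\label{eq:34}
\frac1k\sum_{\bz\in Z}\big(w_k(\bu)-q_\bz(\bu)\big)_+\le\frac1k\sum_{i\le k}\big(w_k(\bu)-w_i(\bu)\big)\le34\,\omega .
\end{equation}

Now $y_j^2=1+q_{\bc_j}(\bu)$. So $R^2-1$ is at most the $k$-th smallest of the numbers $q_\bz(\bu)$, $\bz\in Z$, which we read as $+\infty$ if $|Z|<k$. The entry $w_k(\bu)$ is the minimum of that value and $x^2-\omega$. Together with \eqref{eq:R}, this gives $R^2-1\le w_k(\bu)+\omega+2\alpha x$. For $\bc_j\in Z$, we use \eqref{eq:13} and $x_j\ge x$ to obtain
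\[
\ln_+\frac R{\tilde y_j}\le\frac{(R^2-y_j^2)_+}{2\tilde y_j^2}
\le\frac{13}{2(1+x^2)}\Big[\big(w_k(\bu)-q_{\bc_j}(\bu)\big)_++\omega+2\alpha x\Big].
\]
Sum this over the at most $k$ nonzero terms of $H_3$. By \eqref{eq:34} and $\omega/(1+x^2)\le6\sigma\chi+9\sigma^2$,
\begin{equation}\label{eq:H3}
H_3\le\frac{13\,(35\omega+2\alpha x)}{2(1+x^2)}\le13\alpha\chi+1365\sigma\chi+2048\sigma^2 .
\end{equation}

\medskip
The excluded events have total probability at most $(5+\sqrt2)e^{-t}<7e^{-t}$. Adding \eqref{eq:H1}, \eqref{eq:H2} and \eqref{eq:H3}, we get
\[
H(\bb)\le\kappa H(\ba)+(14\alpha+1369\sigma)\chi+2084\sigma^2 .
\]
Since $14\alpha+1369\sigma\le1389\sqrt{(t+\ln k)/d}$, this proves \eqref{eq:finite}.
\end{proof}

In high dimension the bound takes a simple form. Let $\ell=\hLID(\ba)<\infty$ and $0<\eta\le1$, and suppose that
\[
d\ge4C^2\eta^{-2}(1+\delta^2)(1+\ell)^2(t+\ln k).
\]
Then each error term in \eqref{eq:finite} is at most $\eta/2$ times the first term, so
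\[
\hLID(\bb)\ge\frac{1+\delta^2}{1+\eta}\,\hLID(\ba).
\]
For fixed $\delta$, $\ell$, $k$ and $\eta$, the directions that violate this inequality therefore form a fraction that is exponentially small in $d$, uniformly over data sets of every size.

The subspace $U$ may depend on the data and on the model under attack. An attacker who draws $M$ uniform directions and selects one by any rule violates \eqref{eq:finite} with probability at most $7Me^{-t}$. The same bound holds for any randomized attack whose direction has density at most $M$ relative to the uniform distribution.

\section{Sharpness Examples and Discussion}\label{sec:examples}
We first show that each term of \eqref{eq:finite} is needed. In the three examples $U=\R^D$ and $k\ge2$ is arbitrary.

\paragraph{The first term.}
Let $n=k$, with one data point at distance $x$ from $\ba$ and the others at distance $sx$, where $0<s<1$. Fix $\delta$ and $t>\ln 7$, and let $d\to\infty$. The error terms vanish, and $H(\bb)\to H_\delta$ in probability by Lemma~\ref{lem:orth}. As $s\to1$ we have $H_\delta/H(\ba)\to1/(1+\delta^2)$. So the factor $1+\delta^2$ cannot be increased for any $\delta$.

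\paragraph{The second term.}
Let $n=k$ and $\bc_j=\ba+x\be_j$, with $\be_1,\dots,\be_k$ orthonormal. Then $H(\ba)=0$ and $\|\bb-\bc_j\|^2=x^2(1+\delta^2-2\delta\langle\bu,\be_j\rangle)$. As $d\to\infty$, the variable $\sqrt d\,H(\bb)$ converges in distribution to
\[
\frac{\delta}{1+\delta^2}\Big(\max_{j\le k}g_j-\bar g\Big),
\]
where the $g_j$ are independent standard normal variables with average $\bar g$. The bracket is at least $g_1-\bar g$, which is a centered normal variable of variance at least $1/2$. It also exceeds a constant multiple of $\sqrt{\ln k}$ with probability bounded below uniformly in $k$. So for all $t$ above an absolute constant, it exceeds a constant multiple of $\sqrt{t+\ln k}$ with probability greater than $7e^{-t}$. The third term of \eqref{eq:finite} is negligible in this limit, so the second term has the correct order.

\paragraph{The third term.}
Draw $N$ independent uniform points from $B(\ba,2)$, repeat each $k-1$ times, and let $\|\bb-\ba\|=1$. As $N\to\infty$, each of $H(\ba)$ and $H(\bb)$ converges in distribution to $\frac{k-1}{kd}\ln(\Gamma_2/\Gamma_1)$, and $\ln(\Gamma_2/\Gamma_1)$ is a standard exponential variable. Since $\delta\to\infty$ in probability, the first two terms of \eqref{eq:finite} tend to zero in probability. However, the limit of $\Pr(H(\bb)>t/(4d))$ is at least $e^{-t/2}$, which exceeds $7e^{-t}$ for $t\ge4$. A bound valid for every data set would survive averaging over the data. So for $4\le t\le d$ the third term cannot be replaced by $t/(5d)$.

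\paragraph{The remaining restrictions.}
Theorem~\ref{thm:finite} has no companion upper bound on $\hLID(\bb)$ that is free of $n$. For $\delta>1$, add to the data a fine net of the sphere $\|\bz-\ba\|=\delta x$, with each point repeated $k$ times. The neighborhood of $\ba$ is unchanged, but $\hLID(\bb)=\infty$ almost surely.

The two exceptions in Theorem~\ref{thm:main} are also necessary. Some set $E$ must be removed, because $\hLID(\bb)\to0$ as $\bb$ approaches a data point that is not repeated. Some points $\ba$ must be removed, because the density proportional to $\|\bz\|^{1/2}$ on the unit ball has the non-integer LID value $D+\frac12$ at the origin.

Both theorems concern Euclidean distance. Theorem~\ref{thm:main} requires bounded $\delta$ and gives no rate of convergence. We have not optimized the constant in Theorem~\ref{thm:finite}, and it is too large to give numerical guarantees at the dimensions of standard image benchmarks.

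\section{Conclusions}
We replaced the implicit bounds \eqref{eq:source} by an explicit growth law. When LID exists almost everywhere, a perturbation of a typical point raises its estimate asymptotically by $(m+2)\delta^2\sin^2\phi$, to within $4/(m+4)$, outside a negligible set of perturbations. LID therefore responds to the component of an attack that leaves the data, and not to the component along it. For an arbitrary finite data set, almost all directions multiply the estimate by at least $1+\delta^2$, up to error terms that are optimal in order and independent of the sample size.

\end{document}
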